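# On the least informative Boolean functions of a given sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how little information a nonconstant Boolean function can carry about a noisy copy of its input. Let $\mathbf X$ be uniform on $\{0,1\}^n$, and let $\mathbf Y$ be its image under a memoryless binary symmetric channel with error probability $0\le p\le\frac12$. For every integer $s\ge2$ and in every dimension, we prove that if $f$ is nonconstant and has sensitivity at most $s$, then $\operatorname{MI}(f(\mathbf X),\mathbf Y)$ is at least the smaller of its values for the AND and for the parity of $s$ bits. These two values cross at a single point $p_s\in(0,\frac12)$, and $p_s\to\frac{2-\sqrt2}{4}$. In particular, the least informative nonconstant functions of $n\ge2$ bits are exactly those with a single one or a single zero when $0<p<p_n$, and exactly parity and its complement when $p_n<p<\frac12$. Our main tool is a lower bound on the moments of a noisy Boolean function in terms of its mean and its edge boundary, with equality for subcubes.

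## I. Introduction

The Courtade-Kumar conjecture [1], [2] asserts that no Boolean function of a uniform random vector is more informative about the output of a binary symmetric channel than a single coordinate. Sarbu [3] used Karamata's theorem to prove it for four classes of functions, in every dimension and for every error probability. Classes 1 and 2 are the indicator of a point and its complement. Classes 3 and 4 are the indicator of a larger subcube and its complement.

For a special class of functions, the information of a coordinate can be a very generous upper bound. We ask how far such a bound can be lowered, and we give the exact limit in terms of the sensitivity. Below an explicit noise threshold, the limit is attained by the functions of [3] themselves: a subcube of codimension $s\ge2$ is the least informative of all nonconstant functions of sensitivity at most $s$. Above the threshold, parity takes its place.

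The rest of this section reviews earlier results and states ours. Section II contains the proofs, and Section III concludes.

### A. Prior work related to the information carried by a Boolean function

The work on the conjecture concerns upper bounds. Samorodnitsky [4] proved it for high noise, and Yu [5] used majorization to study the local optimality of dictators. Proofs of the full conjecture appeared in 2026, in [6]–[10]. Kramer and Saglam [9] obtain a refinement that depends on the mean of the function. Upper bounds on the norms of a noisy function are given in [11]. The inequalities that we need go in the opposite direction.

The closest lower bounds come from coding theory, where the size of a set $A\subseteq\{0,1\}^n$ is fixed. Channel resolvability and code smoothing ask how close a noisy point of $A$ can be to uniform; see Pathegama and Barg [12]. The basic converse there is that the noise adds at most its own entropy, which is proportional to $n$. Theorem 3 below is a converse of this kind, with $n$ replaced by the average boundary degree of $A$. Ashikhmin and Barg [13] and Cohn and Zhao [14] show that Hamming codes, among others, minimize the probability of an undetected error among codes of the same size and length. In our problem, sets of all sizes must be compared with each other.

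We use two familiar arguments. Lemma 1 adapts the entropy proof of the edge-isoperimetric inequality [15, Ch. 4]. The first step of Lemma 2 is the standard application of Jensen's inequality to the Fourier spectrum [16]; the same average Fourier level underlies Friedman's bound on correlation immunity [17]. That step alone settles the balanced case. Our contribution concerns functions of arbitrary mean, for which, to our knowledge, the minimum had not been determined.

### B. Our contributions

All logarithms are natural. We write $q=1-p$ and $\rho=1-2p$. The binary entropy function is $h$, and
$$\psi(t)=\ln2-h\Big(\frac{1-t}{2}\Big)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.$$
In this notation, the bound of [3] is $\operatorname{MI}(f(\mathbf X),\mathbf Y)\le\psi(\rho)$.

For a nonconstant $f:\{0,1\}^n\to\{0,1\}$, let $A$ be the smaller of the sets $f^{-1}(0)$ and $f^{-1}(1)$, or either one if they have the same size. Let $\partial A$ be the set of edges of the cube with exactly one endpoint in $A$, and put
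$$\mu=\frac{|A|}{2^n},\qquad \sigma=\sigma(f)=\frac{|\partial A|}{|A|}.$$
A coordinate is *sensitive* at an input if flipping it changes $f$. The *sensitivity* of $f$ is the largest number of sensitive coordinates at any input. Since $\sigma$ is the average of this number over $A$, it is at most the sensitivity. It is therefore also at most the decision tree depth, and at most $n$.

The indicator of a subcube of codimension $s$, such as the AND of $s$ bits, has $\sigma=s$. So does the parity of $s$ bits. Their mutual informations are, respectively,
$$Q_s=h(2^{-s})-2^{-s}S_s\quad\text{and}\quad P_s=\psi(\rho^s),\qquad\text{where } S_s=\sum_{i=0}^s\binom si h(p^iq^{s-i}).$$

**Theorem 1.** *Let $s\ge2$ be an integer and $0\le p\le\frac12$. Let $f$ be a nonconstant Boolean function of any number of variables, with $\sigma(f)\le s$. Then*
$$\operatorname{MI}(f(\mathbf X),\mathbf Y)\ge\min\{Q_s,P_s\}.$$
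*For $0<p<\frac12$, equality holds if and only if one of the following is true:*

1. *$Q_s\le P_s$, and $A$ is a subcube of codimension $s$;*
2. *$P_s\le Q_s$, and every input has exactly $s$ sensitive coordinates.*

**Theorem 2.** *For every integer $s\ge2$ there is a $p_s\in(0,\frac12)$ such that $Q_s<P_s$ for $0\le p<p_s$ and $Q_s>P_s$ for $p_s<p<\frac12$. As $s\to\infty$,*
$$p_s=\frac{2-\sqrt2}{4}-\frac{\ln s}{4\sqrt2\,s}+O\Big(\frac1s\Big).$$

For $s=n$, the hypothesis on $\sigma$ always holds, and we obtain the following.

**Corollary.** *Let $n\ge2$. Among all nonconstant Boolean functions of $n$ bits, the minimizers of $\operatorname{MI}(f(\mathbf X),\mathbf Y)$ are exactly the functions of classes 1 and 2 of [3] if $0<p<p_n$. They are exactly the parity of all $n$ bits and its complement if $p_n<p<\frac12$.*

The independence of Theorem 1 from the dimension comes from the next result. Throughout, $u(\mathbf y)=\mathbb P(\mathbf X\in A\mid\mathbf Y=\mathbf y)$.

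**Theorem 3.** *Let $f$ be nonconstant and $0\le p\le\frac12$. For every real $j\ge1$,*
$$\mathbb E\,u(\mathbf Y)^j\ge\mu\,(p^j+q^j)^{\sigma}.\tag{1}$$
*For every integer $s\ge\sigma$,*
$$H(f(\mathbf X)\mid\mathbf Y)\le\mu S_s.\tag{2}$$
*Both are equalities when $A$ is a subcube of codimension $s$.*

## II. Proof of the lower bound, for all dimensions and all $0\le p\le\frac12$

We assume $0<p<\frac12$, since the inequalities of Theorems 1 and 3 extend to the endpoints by continuity. We abbreviate $I=\operatorname{MI}(f(\mathbf X),\mathbf Y)$. Let $b_i$ be the fraction of points $\mathbf a\in A$ with $\mathbf a\oplus\mathbf e_i\notin A$, so that $\sum_i b_i=\sigma$.

**Lemma 1.** *Let $\mathbf U$ be uniform on $A$, and let $\mathbf Z$ be an independent vector of i.i.d. Bernoulli$(t)$ bits. Then $H(\mathbf U\oplus\mathbf Z)\le\ln|A|+\sigma h(t)$.*

*Proof.* Put $\mathbf V=\mathbf U\oplus\mathbf Z$, and let $\mathbf Z_{-i}$ be $\mathbf Z$ with its $i$th coordinate removed. The chain rule and the independence of the $Z_i$ give
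$$H(\mathbf V)-\ln|A|=\operatorname{MI}(\mathbf Z,\mathbf V)\le\sum_i\operatorname{MI}(Z_i,\mathbf V\mid\mathbf Z_{-i})=\sum_i\big[H(\mathbf U\oplus Z_i\mathbf e_i)-\ln|A|\big].$$
Noise in direction $i$ does not change the distribution on an edge of that direction contained in $A$. On a boundary edge, it splits the mass $1/|A|$ in the proportions $t$ and $1-t$. Hence the $i$th term is $b_ih(t)$. ∎

### A. A bound that is exact for subcubes: proof of Theorem 3

Let $w(\mathbf z)=p^{|\mathbf z|}q^{n-|\mathbf z|}$, so that $u(\mathbf y)=\sum_{\mathbf a\in A}w(\mathbf a\oplus\mathbf y)$. We use the Gibbs inequality
$$\ln\sum_a F(a)\ge H(R)+\mathbb E\ln F(R),$$
valid for any positive function $F$ on a finite set and any random element $R$ of that set. We apply it to a coupling in which the noise is weakened only across the boundary of $A$.

Put $t=p^j/(p^j+q^j)\le p$ and $\delta=(p-t)/(1-2t)$. The sum modulo 2 of independent Bernoulli$(\delta)$ and Bernoulli$(t)$ bits is Bernoulli$(p)$.

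Start from $\mathbf U^0$, uniform on $A$. For $i=1,\dots,n$, call step $i$ *blocked* if $\mathbf U^{i-1}\oplus\mathbf e_i\notin A$. At a blocked step, set $\mathbf U^i=\mathbf U^{i-1}$. Otherwise, obtain $\mathbf U^i$ by flipping coordinate $i$ with probability $\delta$, using a fresh coin. Each step is a symmetric Markov kernel on $A$. Thus every $\mathbf U^i$ is uniform on $A$, and step $i$ is blocked with probability $b_i$.

Let $\mathbf Z$ be an independent vector of i.i.d. Bernoulli$(t)$ bits, and put $\mathbf V=\mathbf U^n\oplus\mathbf Z$ and $\mathbf W=\mathbf U^0\oplus\mathbf V$. Condition on $\mathbf U^0,\dots,\mathbf U^{i-1},Z_1,\dots,Z_{i-1}$, which determine $W_1,\dots,W_{i-1}$. Then $W_i$ is Bernoulli$(t)$ if step $i$ is blocked, and Bernoulli$(p)$ otherwise. Therefore
$$H(\mathbf W\mid\mathbf U^0)\ge\sigma h(t)+(n-\sigma)h(p),$$
$$\mathbb E\ln w(\mathbf W)=\sigma\big[t\ln p+(1-t)\ln q\big]-(n-\sigma)h(p).$$
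Lemma 1 gives $H(\mathbf V)\le\ln|A|+\sigma h(t)$. We apply the Gibbs inequality first to $\mathbf V$, and then to $\mathbf U^0$ given $\mathbf V$:
$$\begin{aligned}
\ln\sum_{\mathbf y}u(\mathbf y)^j&\ge H(\mathbf V)+j\big[H(\mathbf U^0\mid\mathbf V)+\mathbb E\ln w(\mathbf W)\big]\\
&=j\ln|A|-(j-1)H(\mathbf V)+j\big[H(\mathbf W\mid\mathbf U^0)+\mathbb E\ln w(\mathbf W)\big]\\
&\ge\ln|A|+\sigma\big[h(t)+t\ln p^j+(1-t)\ln q^j\big]\\
&=\ln|A|+\sigma\ln(p^j+q^j).
\end{aligned}$$
This proves (1).

To prove (2), write
$$h(y)=-y\ln y+y-\beta(y),\qquad \beta(y)=y+(1-y)\ln(1-y)=\sum_{j\ge2}\frac{y^j}{j(j-1)}.\tag{3}$$
It follows that
$$S_s=sh(p)+1-B,\qquad B=\sum_{i=0}^s\binom si\beta(p^iq^{s-i})=\sum_{j\ge2}\frac{(p^j+q^j)^s}{j(j-1)}.\tag{4}$$
The function $u/|A|$ is the distribution of $\mathbf U\oplus\mathbf Z$ in Lemma 1, with $t=p$. That lemma therefore gives $\mathbb E[-u\ln u]\le\mu sh(p)$. We also have $\mathbb Eu=\mu$, and (1) gives $\mathbb E\beta(u)\ge\mu B$. Hence $H(f(\mathbf X)\mid\mathbf Y)=\mathbb Eh(u)\le\mu S_s$.

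For a subcube of codimension $s$, the function $u$ equals $p^iq^{s-i}$ on a fraction $2^{-s}\binom si$ of the cube. This gives equality in (1) and (2). ∎

### B. A bound that is exact for parities

We fix the notation
$$v=\mu(1-\mu),\quad \theta=\frac{\mu}{1-\mu},\quad m=1-2\mu,\quad \eta=\frac{h(\mu)}{\ln2},\quad x=\rho^s,\quad r=x^{1/(1+m)}.$$

**Lemma 2.** *If $\sigma\le s$, then*
$$I\ge\eta\,\psi(r).\tag{5}$$
*Moreover, for $\tau\ge0$,*
$$r^2\ge\theta(e^\tau-1-\tau)\quad\Longrightarrow\quad I\ge\tau vr.\tag{6}$$

*Proof.* The numbers $\widehat{1_A}(T)^2/v$, for $T\ne\emptyset$, form a probability distribution. Since $\sum_T|T|\,\widehat{1_A}(T)^2=\mu\sigma/2$, the mean of $|T|$ under this distribution is $\sigma/(1+m)$. By Jensen's inequality, the correlation coefficient $c$ of $1_A(\mathbf X)$ and $1_A(\mathbf Y)$ satisfies
$$c=\frac1v\sum_{T\neq\emptyset}\widehat{1_A}(T)^2\rho^{|T|}\ge\rho^{\sigma/(1+m)}\ge r.\tag{7}$$
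The joint probabilities of these two bits are $\mu^2+cv$, $(1-\mu)^2+cv$, and twice the value $v(1-c)$. Let $J_\mu(c)$ be their mutual information. Then $J_\mu(0)=0$, $J_\mu(1)=h(\mu)$, $J_{1/2}=\psi$, and
$$J_\mu'(c)=v\ln\Big(1+\frac{c}{v(1-c)^2}\Big)=v\ln\frac{(1+c/\theta)(1+c\theta)}{(1-c)^2}.\tag{8}$$
Data processing and (7) give $I\ge J_\mu(c)\ge J_\mu(r)$.

Put $a=c/(1-c)^2$, which increases with $c$. Then $J_\mu'/\psi'=4v\ln(1+a/v)/\ln(1+4a)$. This ratio is nonincreasing in $a$, because $1/v\ge4$ and
$$\frac{d\ln\ln(1+a)}{d\ln a}=\frac{a}{(1+a)\ln(1+a)}$$
is decreasing. Hence $J_\mu/\psi$ is nonincreasing as well. Its value at $1$ is $\eta$, which proves (5). The scalar inequality $J_\mu\ge\eta\psi$ also follows from the sharper estimate in [9, Lemma A.1].

The second expression in (8) is at least $v[\ln(1+c/\theta)+2c]$. Integrating, with $K=r/\theta$, we get
$$J_\mu(r)\ge v\big[\theta\big((1+K)\ln(1+K)-K\big)+r^2\big]\ge v\big[\tau r-\theta(e^\tau-1-\tau)+r^2\big].$$
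The last step bounds a convex function of $K$ by its tangent at $K=e^\tau-1$. This proves (6). ∎

### C. Boolean functions with $\mu\le2^{-s}$ or $\mu=\frac12$

We now prove Theorem 1. The edge-isoperimetric inequality [18], [19] states that $|\partial A|\ge|A|\log_2(2^n/|A|)$ for nonempty $A$, with equality only for subcubes. Thus $\sigma\le s$ implies $\mu\ge2^{-s}$. If $\mu=2^{-s}$, then $A$ is a subcube of codimension $s$, and $I=Q_s$.

If $\mu=\frac12$, then $I\ge\psi(c)\ge\psi(\rho^s)=P_s$, by (7). Equality forces all the Fourier weight of $F=2f-1$ to lie on level $s$. This is equivalent to
$$\tfrac12\sum_i\big(F(\mathbf a)-F(\mathbf a\oplus\mathbf e_i)\big)=sF(\mathbf a)\quad\text{for all }\mathbf a,$$
which says that every input has exactly $s$ sensitive coordinates. Conversely, such an $F$ is balanced and satisfies $\mathbb E[F(\mathbf X)\mid\mathbf Y]=\rho^sF(\mathbf Y)$, so $I=P_s$.

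### D. Boolean functions with $2^{-s}<\mu<\frac12$

It remains to show that these functions satisfy $I>\min\{Q_s,P_s\}$. Suppose instead that
$$I\le P_s\qquad\text{and}\qquad I\le Q_s.$$
Put
$$\nu=2^{-s},\qquad M=\frac\mu\nu>1,\qquad \lambda=\frac{\ln M}{M-1}\le M^{-1/2},\qquad L(y)=-\ln(1-y).$$
The first assumption will force the noise to be low, and the second will force it to be high. We show that the two requirements are incompatible.

*1) We derive the consequences of $I\le P_s$.* The ratio $\psi(y)/y^2$ is increasing, and $x/r=r^m\le1$. So (5) gives
$$\eta\psi(r)\le\psi(x)\le r^{2m}\psi(r).$$
Since $\eta=1-\psi(m)/\ln2$, this means that
$$\ln\frac1r\le g(m):=-\frac1{2m}\ln\Big(1-\frac{\psi(m)}{\ln2}\Big).\tag{9}$$
On $[0,1)$, the function $g$ is a power series with nonnegative coefficients, and $g(0)=0$. We will use the values
$$g(\tfrac12)=0.2091\ldots,\qquad g(\tfrac34)=0.4064\ldots$$
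From $\psi(m)\le m^2\ln2$, we also obtain
$$r^2\ge(1-m^2)^{1/m}=\theta\,e^{2\psi(m)/m}.\tag{10}$$

*2) We derive the consequences of $I\le Q_s$.* By (2),
$$h(\mu)-\mu S_s\le I\le h(\nu)-\nu S_s.\tag{11}$$
Eliminating $S_s$ gives $I\,(1/\nu-1/\mu)\le h(\nu)/\nu-h(\mu)/\mu$. The derivative of $h(y)/y$ is $-L(y)/y^2$, and $L(y)\le yL(\mu)/\mu$ for $y\le\mu$. Therefore
$$I\le\frac{\int_\nu^\mu L(y)\,y^{-2}\,dy}{\int_\nu^\mu y^{-2}\,dy}\le\lambda L(\mu).\tag{12}$$
Next we eliminate $I$ from (11). By (3), and because $\beta'=L$ is increasing,
$$S_s\ge\frac{h(\mu)-h(\nu)}{\mu-\nu}\ge\ln\frac1\mu-\lambda+1-L(\mu).$$
In (4) we have $B\ge\beta(q^s)\ge\beta(\sqrt x)$, since $q^2\ge\rho$. Hence
$$sh(p)\ge\ln\frac1\mu-\lambda+\beta(\sqrt x)-L(\mu).\tag{13}$$

*3) We prove that $\mu<\frac14$.* Suppose that $\mu=\frac14+t$, with $0\le t<\frac14$. The middle term of (12) is an average of the increasing function $L$ with a decreasing weight, and $\nu\le\frac14$. It is thus at most the unweighted average of $L$ over $[\frac14,\mu]$, read as $L(\frac14)$ if $t=0$. By the convexity of $L$,
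$$I\le\tfrac12\big(L(\tfrac14)+L(\mu)\big)\le\ln\tfrac43+2t\ln\tfrac32\le0.288+0.811\,t.$$

Let $\eta_0=e^{-g(1/2)}=h(\frac14)/\ln2=0.8112\ldots$, for which $\psi(\eta_0)=0.3806\ldots$ Here $2m=1-4t\le1$, so the convexity of $g$ gives $g(m)\le(1-4t)\,g(\frac12)$. By (9) and the identity $\ln(1/\eta)=2m\,g(m)$, both $r$ and $\eta$ are at least $\eta_0^{1-4t}$. Thus (5) gives
$$I\ge\eta\,\psi(\eta_0)\,(r/\eta_0)^2\ge\eta_0\psi(\eta_0)\,\eta_0^{-12t}\ge0.308\,(1+2.5\,t)=0.308+0.77\,t.$$
The two bounds on $I$ are incompatible for $t<\frac14$.

From now on, $\mu<\frac14$. In particular,
$$L(\mu)\le4\mu\ln\tfrac43\le1.151\,\mu.\tag{14}$$

*4) We prove that $x^{3/2}\ge2.4\,\mu$.* First let $\frac18\le\mu<\frac14$, so that $\frac12<m\le\frac34$. By (9) and the inequality $\ln(4.8\mu)\le4.8\mu-1$,
$$\ln\frac{2.4\,\mu}{x^{3/2}}\le\tfrac32(1+m)g(m)+2.4(1-m)-1-\ln2.$$
The right side is convex in $m$. It is less than $-0.02$ at both $m=\frac12$ and $m=\frac34$, and so it is negative between them.

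Now let $\mu<\frac18$. If $x>0.45$, then $x^{3/2}>0.3>2.4\mu$. We may therefore assume that $x\le0.45$, in which case $\psi(x)\le0.52\,x^2$. The ratio $\psi(m)/m$ is increasing and $m>\frac34$, so (10) gives $r^2\ge2.32\,\theta$. As $e^{1.59}-2.59<2.32$, we can take $\tau=1.59$ in (6):
$$1.59\,vr\le I\le\psi(x)\le0.52\,x^2.$$
We have $r=\sqrt x\;r^\mu$, and $r^\mu\ge(2\mu)^{\mu/2}\ge2^{-1/8}$, because $y^y$ decreases on $(0,\frac14]$. Consequently,
$$x^{3/2}\ge\frac{1.59}{0.52}\cdot\frac78\cdot2^{-1/8}\,\mu>2.4\,\mu.$$

*5) We prove that $\mu M\le2$.* By (10), $r^2\ge\theta$, so (6) applies with $\tau=1$. Together with (12) and (14), it gives
$$\mu\sqrt v=v\sqrt\theta\le I\le1.151\,\mu M^{-1/2}.$$
Since $v\ge\frac34\mu$, we get $\mu M\le\frac43(1.151)^2<2$.

*6) We verify that these inequalities are contradictory.* The power series of $\psi$ shows that $h(p)=\ln2-\psi(\rho)$ is a concave function of $\ln\rho$. Its tangent at $\rho=\frac45$ gives
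$$h(p)\le h(\tfrac1{10})+\tfrac45\ln3\cdot\ln\frac{4}{5\rho}\le0.187\ln2+0.879\ln\frac1\rho.$$
We multiply by $s$, and use $s\ln2=\ln(M/\mu)$ and step 4:
$$sh(p)\le0.187\ln\frac M\mu+0.586\ln\frac1{2.4\,\mu}\le0.187\ln M+0.773\ln\frac1\mu-0.513.\tag{15}$$

For $0<y\le1$, the series (3) gives
$$\frac{\beta(y)}{y^3}\ge\frac1{2y}+\frac16+\frac y{12}+\frac{y^2}{20}\ge0.8,$$
since the middle expression is decreasing on this interval. By step 4 and (14), $\beta(\sqrt x)-L(\mu)\ge0.76\,\mu$. Comparing (13) with (15), we arrive at
$$0.187\ln M+M^{-1/2}\ \ge\ 0.513+0.227\ln\frac1\mu+0.76\,\mu.\tag{16}$$

Suppose that $1<M\le9$. The left side of (16) is convex in $\ln M$, equals $1$ at $M=1$, and is less than $1$ at $M=9$. It is therefore at most $1$. The right side decreases on $(0,\frac14]$ and exceeds $1.01$ at $\mu=\frac14$. So (16) fails.

Suppose that $M>9$. The left side of (16) is less than $0.187\ln M+\frac13$. By step 5, the right side is at least $0.513+0.227\ln(M/2)>0.227\ln M+0.35$. So (16) fails again.

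This completes the proof of Theorem 1, including its equality cases. ∎

### E. The threshold between subcubes and parities: proof of Theorem 2

Put $z=\rho^2$. By (3) and (4),
$$Q_s=2^{-s}\big(s\psi(\rho)+B\big)-\beta(2^{-s}).\tag{17}$$
For each integer $j$ in (4), $p^j+q^j$ is a polynomial in $z$ with nonnegative coefficients. Also, $Q_s$ vanishes at $z=0$ and equals $h(2^{-s})$ at $z=1$. Hence $Q_s=\sum_{k\ge1}c_kz^k$, with $c_k>0$ and $\sum_kc_k=h(2^{-s})$. The series $P_s=\frac12z^s+\frac1{12}z^{2s}+\cdots$ also has nonnegative coefficients. Write
$$\frac{Q_s-P_s}{1-z}=\sum_{k\ge1}d_kz^k,$$
so that $d_k$ is the sum of the coefficients of $Q_s-P_s$ up to order $k$.

Clearly $d_k>0$ for $k<s$. We claim that $d_k<0$ for $k\ge s$. If $s\ge3$, then $d_k\le h(\frac18)-\frac12<0$. If $s=2$ and $k\ge4$, then $d_k\le h(\frac14)-\frac7{12}<0$. For $s=2$ and $k\in\{2,3\}$, we expand
$$\begin{aligned}
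Q_2&=\tfrac12\psi(\rho)+\tfrac3{16}\Big[\beta\Big(\frac{z+2\rho}3\Big)+\beta\Big(\frac{z-2\rho}3\Big)+2\beta\Big(-\frac z3\Big)\Big]\\
&=\frac z3+\frac{19}{162}z^2+\frac{121}{3645}z^3+\cdots.
\end{aligned}$$
These three coefficients sum to less than $\frac12$, which proves the claim.

It follows that $\sum_kd_kz^{k-s}$ is strictly decreasing on $(0,1)$. It is positive near $0$. It is negative near $1$, because $Q_s-P_s$ tends to $h(2^{-s})-\ln2<0$. Thus $Q_s-P_s$ has exactly one zero in $(0,1)$, with the signs stated in the theorem.

To locate the zero, note that $2^s\beta(2^{-s})\le B\le1$, by (4) and the convexity of $\beta$. Hence (17) gives $sz/2\le2^sQ_s\le s+1$. Also, $z^s/2\le P_s\le z^s$. At the zero, these bounds give
$$(2z)^s\le2(s+1)\qquad\text{and}\qquad(2z)^{s-1}\ge\frac s4.$$
So $\ln(2z)=(\ln s)/s+O(1/s)$. Substituting into $p_s=(1-\sqrt z)/2$ gives the stated expansion. ∎

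## III. Conclusions

We found the exact minimum of the mutual information over nonconstant Boolean functions of sensitivity at most $s$, for every $s\ge2$, every dimension $n\ge s$ and every error probability $0\le p\le\frac12$. No upper bound for a class containing such a function can be lower than $\min\{Q_s,P_s\}$. For $p\le p_s$, the functions of [3] with codimension $s$ attain this limit. For fixed $p$ and $n\to\infty$, Theorem 1 and (17) show that the minimum over all nonconstant functions of $n$ bits is asymptotic to
$$n2^{-n}\psi(\rho)\ \ \text{ if } 0<p<\tfrac{2-\sqrt2}4,\qquad\qquad \tfrac12\rho^{2n}\ \ \text{ if } \tfrac{2-\sqrt2}4\le p<\tfrac12.$$

The sensitivity in Theorem 1 cannot be replaced by the Fourier degree. The indicator of $A=\{000,111\}$ has degree 2, and its posterior is $u=\frac14+\rho^2(1_A-\frac14)$. Its mutual information is therefore $J_{1/4}(\rho^2)$. Since (8) is strictly increasing in $v$, this is less than $P_2$, which equals $\min\{Q_2,P_2\}$ for $p_2\le p<\frac12$.
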